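\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\HT}{\textnormal{HT}}
\newcommand{\haj}{\textnormal{Haj}}
\newcommand{\BR}{\textnormal{BR}}
\newcommand{\opt}{\textnormal{opt}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\tZ}{\tilde{\bs Z}}
\newcommand{\tb}{\tilde{\bs\beta}}
\newcommand{\hb}{\hat{\bs\beta}}
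\newcommand{\Zin}{\bs Z_i^{\mathrm{in}}}
\newcommand{\Zout}{\bs Z_i^{\mathrm{out}}}

\title{\bf Adjusting many auxiliary variables under approximate neighborhood interference:\\ a sharp dimension threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an experiment on a network, the outcome of a unit may respond to the treatment of every other unit. Approximate neighborhood interference (ANI) allows this, provided that the response fades with distance. Efficient regression adjustment under ANI is available when the number $Q$ of auxiliary variables is fixed, or under sparsity. In this paper, we determine how large $Q$ can be without sparsity. We define a critical dimension $Q_n^*$ from the neighborhood sizes and the decay of interference. For $Q=o(Q_n^*)$, we construct an estimator that is asymptotically normal and at least as efficient as the ideal linear adjustment. The auxiliary variables can be arbitrary functions of the assignment, and the usual weak dependency condition always permits $Q=O(n^{2/3})$. Conversely, on lattices and other networks of doubling growth, once $Q$ is of order $Q_n^*$ there are families of populations in which the ideal adjustment removes all of the variance, yet no estimator does appreciably better in the worst case than the unadjusted one. The threshold is therefore exact, and the exponent $2/3$ cannot be raised. All results are design-based.
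\end{abstract}

\section{Introduction}\label{sec:intro}

Many randomized experiments are run on units that influence one another through a network. Causal effects in such experiments are commonly defined by an exposure mapping \citep{AS17}, which rarely captures all of the interference. The approximate neighborhood interference (ANI) framework of \citet{Leung22} asks only that distant treatments matter little. It covers models, such as the linear-in-means model \citep{Manski93}, in which interference has no finite range.

Regression adjustment is the standard way to turn covariates into precision \citep{Lin13}. Under interference the usual regressions can increase the variance \citep{GD25}. \citet{LWZ24} resolved this under ANI. They introduced auxiliary variables, which may depend on the covariates, the network and the assignment, and their Theorem~2 shows that a feasible estimator attains the smallest variance among linear adjustments by suitably normalized auxiliary variables. The number $Q$ of these variables is fixed, and they left diverging $Q$ as an open problem.

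Two recent papers bear on this problem. \citet{ZWL26} removed the normalization by centering the auxiliary statistics at their known design means. They also treated high-dimensional auxiliary variables under ANI by the Lasso, assuming sparsity and bounded auxiliary variables that themselves satisfy ANI. \citet{YZL26} allowed $o(n)$ pretreatment covariates on sparse networks of $n$ units, by excluding neighborhoods from the training sample in cross-fitting. Their analysis assumes that interference stops exactly at the network neighbors. Under ANI no exclusion rule of fixed radius makes the training outcomes independent of the evaluated assignments, and the remaining dependence accumulates with $Q$.

In this paper, we find the number of auxiliary variables at which this accumulation becomes fatal. Let $\theta_{n,s}$ bound the interference from beyond distance $s$, and let $\bar\nu_n(s)$, defined in Section~\ref{sec:ideal}, measure the size of an $s$-neighborhood. The answer is the \emph{critical dimension}
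\begin{equation}\label{eq:Qstar}
Q_n^*=\max_{0\le s\le n}\Big\{\frac{\bar\nu_n(s)}{n}+\theta_{n,s}^2\Big\}^{-1}.
\end{equation}

First, for $Q=o(Q_n^*)$ we construct an asymptotically normal estimator whose variance is asymptotically no larger than that of the ideal linear adjustment, together with a variance estimator (Theorem~\ref{thm:upper}). Only the number of auxiliary variables is restricted. We need no boundedness, ANI, eigenvalue, leverage or sparsity condition on them.

Second, the weak dependency condition already used in this literature implies $Q_n^*/n^{2/3}\to\infty$ (Proposition~\ref{prop:23}). Thus $O(n^{2/3})$ auxiliary variables can be used without faster decay of interference and without knowing its rate.

Finally, the threshold cannot be passed by any estimator (Theorem~\ref{thm:lower}). On a $d$-dimensional lattice it is $n^{2a/(2a+1)}$ when $\theta_{n,s}\asymp s^{-ad}$ with $a>1$, and $n/(\log n)^d$ when the decay is exponential. In particular, the condition $Q=o(n)$, which suffices under exact neighborhood interference, is insufficient even under exponential decay. To our knowledge, this is the first sharp dimension threshold for regression adjustment under ANI.

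The paper proceeds as follows. Section~\ref{sec:framework} gives the framework and reviews earlier results. Section~\ref{sec:method} presents the estimator and its asymptotic properties. Section~\ref{sec:limit} presents the lower bound, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary Material.

\section{Framework, notations and literature review}\label{sec:framework}

\subsection{Framework}

The units $\cN_n=\{1,\ldots,n\}$ are linked by a known undirected network with path distance $\ell(i,j)$. Write $\cN(i,s)=\{j:\ell(i,j)\le s\}$ and
\[
M_n(s,k)=\frac1n\sum_{i=1}^n|\cN(i,s)|^k,\qquad M_n^\partial(s)=\frac1n\sum_{i=1}^n|\{j:\ell(i,j)=s\}|.
\]
The treatments $D_i\in\{0,1\}$ are independent, with known $p_i=\prob(D_i=1)$, and $\bs D_S=(D_j)_{j\in S}$. The potential outcomes $Y_i(\bs d)$, $\bs d\in\{0,1\}^n$, are fixed, and we observe $Y_i=Y_i(\bs D)$. The exposure $T_i$ is a known function of $\bs D$, and $\pi_i(t)=\prob(T_i=t)$. For two exposure values $t\neq t'$, the estimand is
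\[
\tau=\frac1n\sum_{i=1}^n\tau_i,\qquad \tau_i=\E(Y_i\mid T_i=t)-\E(Y_i\mid T_i=t').
\]
All objects may depend on $n$. We write $\|\cdot\|$ for the Euclidean norm, $\|f\|_2=(\E f^2)^{1/2}$, and $d_W$ for the Wasserstein-1 distance between laws.

\subsection{Estimation under ANI without auxiliary variables}

Let $w_i=\bs 1(T_i=t)/\pi_i(t)-\bs 1(T_i=t')/\pi_i(t')$ and $U_i=w_iY_i$. The Horvitz--Thompson estimator $\hat\tau_\HT=n^{-1}\sum_iU_i$ is unbiased. Put
\[
W=n^{1/2}(\hat\tau_\HT-\tau),\qquad \sigma_\HT^2=\Var(W).
\]

\begin{assumption}[Overlap, bounded outcome and local exposure]\label{a:basic}
There are constants $\underline\pi>0$, $c_Y<\infty$ and an integer $K\ge1$ such that, for all $i$, $\min\{p_i,1-p_i,\pi_i(t),\pi_i(t')\}\ge\underline\pi$, $|Y_i(\bs d)|\le c_Y$ for all $\bs d$, and $T_i$ is a function of $\bs D_{\cN(i,K)}$.
\end{assumption}

Let $\bs D^{(i,s)}$ agree with $\bs D$ on $\cN(i,s)$ and with an independent copy of $\bs D$ elsewhere.

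\begin{assumption}[ANI]\label{a:ANI}
There is an array $\theta_{n,s}\geq 0$, nonincreasing in $s$ and zero for $s\ge n$, with $\sup_n\theta_{n,s}\to0$ as $s\to\infty$, such that
\begin{equation}\label{eq:ANI}
\max_i\E|Y_i(\bs D)-Y_i(\bs D^{(i,s)})|\le\theta_{n,s}\qquad(s\ge0).
\end{equation}
\end{assumption}

This is the assumption of \citet{Leung22}. The conventions on $\theta_{n,s}$ cost nothing: the left side of \eqref{eq:ANI} at any $s'\ge s$ is at most twice its value at $s$, and it is constant for $s\ge n$.

\begin{assumption}[Weak dependency]\label{a:weak}
Let $\tilde\theta_{n,s}=1$ for $s\le2K$ and $\tilde\theta_{n,s}=\theta_{n,\lfloor(s-1)/2\rfloor}$ for $s>2K$. (i) $\sum_{s=0}^nM_n^\partial(s)\tilde\theta_{n,s}^{1-\epsilon}=O(1)$ for some $\epsilon\in(0,1)$. (ii) $\sup_nM_n(s,2)<\infty$ for every fixed $s$.
\end{assumption}

Part (i) is Assumption~7(i) of \citet{LWZ24}, in the form used by \citet{ZWL26}. The radius $\lfloor(s-1)/2\rfloor$ replaces $\lfloor s/2\rfloor$ so that the neighborhoods of two units at distance $s$ are disjoint. Part (ii) and the bound on $p_i$ are not assumed by \citet{LWZ24}. Part (ii) is a mild sparsity condition on the network, and it allows the maximum degree to diverge.

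\subsection{Regression adjustment with a fixed number of auxiliary variables}\label{sec:review}

An auxiliary vector $\bs G_i$ is a known function of the covariates, the network and $\bs D$. For a normalization $\phi$, \citet{LWZ24} apply the Horvitz--Thompson or Hajek estimator to $Y_i-\phi(\bs G_i)^\top\bs\beta$. Let $\sigma_\star^2(\bs\beta)$, $\star\in\{\HT,\haj\}$, be the variance of its linearization on the $n^{1/2}$ scale. They take $\phi$ to be a function $\phi_0$ that decorrelates $\bs G_i$ from $w_i$, and choose $\bs\beta$ to minimize a network HAC variance estimator with a distance-band kernel $(B_{ij})$.

Their Theorem~2 assumes that $\bs G_i$ has fixed dimension, is bounded and satisfies ANI, along with eigenvalue and network conditions. It states that the estimator is asymptotically normal with variance $\min_{\bs\beta}\sigma_\star^2(\bs\beta)$, and that the variance estimator equals $\min_{\bs\beta}\sigma_\star^2(\bs\beta)+R+\op(1)$, where
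\[
R=\frac1n\sum_{i,j}B_{ij}(\tau_i-\tau)(\tau_j-\tau).
\]
The same bias $R$ appears without adjustment. Under Assumptions 1--4 and 7 of \citet{LWZ24} and a diverging bandwidth, their Proposition~2, which rests on \citet[Theorem~4]{Leung22}, gives
\begin{equation}\label{eq:HAC}
\frac1n\sum_{i,j}B_{ij}(U_i-\hat\tau_\HT)(U_j-\hat\tau_\HT)=\sigma_\HT^2+R+\op(1).
\end{equation}

\section{Buffered regression adjustment}\label{sec:method}

\subsection{The ideal linear adjustment and the critical dimension}\label{sec:ideal}

Call any known function $\bs F=\bs F(\bs D)\in\mathbb R^Q$, $Q\ge1$, a \emph{control vector}. As in \citet{ZWL26}, we may subtract any linear combination of $\bs F-\E\bs F$ without creating bias. The ideal variance is
\[
\sigma_\opt^2=\min_{\bs\gamma\in\mathbb R^Q}\Var(W-\bs\gamma^\top\bs F).
\]
The leading choice is
\begin{equation}\label{eq:F}
\bs F=n^{-1/2}\sum_{i=1}^n\Big(w_i\phi(\bs G_i)^\top,\ \frac{\bs 1(T_i=t)}{\pi_i(t)},\ \frac{\bs 1(T_i=t')}{\pi_i(t')}\Big)^\top .
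\end{equation}
Up to constants, both linearizations in Section~\ref{sec:review} then have the form $W-\bs\gamma^\top\bs F$. Hence $\sigma_\opt^2\le\min_{\bs\beta}\sigma_\star^2(\bs\beta)$ for both values of $\star$.

To complete the definition \eqref{eq:Qstar}, let
\[
\nu_i(s)=\max_{j\in\cN(i,s)}|\cN(j,s)|,\qquad\bar\nu_n(s)=\frac1n\sum_{i=1}^n\nu_i(s).
\]
We have $1\le\bar\nu_n(s)\le\min\{M_n(2s,1),\max_i|\cN(i,s)|\}$, so $1\le Q_n^*\le n$. Informally, ignoring a buffer of radius $s$ around each unit adds a variance of order $Q\bar\nu_n(s)/n$, and interference from beyond the buffer leaves a squared bias of order $Q\theta_{n,s}^2$. The smallest total is $Q/Q_n^*$.

\begin{proposition}\label{prop:23}
Under Assumptions~\ref{a:ANI} and \ref{a:weak}(i), $Q_n^*\ge c\,n^{2/(3-\epsilon)}$ for a constant $c>0$.
\end{proposition}

\subsection{Construction of the estimator}\label{sec:construction}

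We use a number $\delta\in(0,1)$ and an integer $r\ge K$ such that
\begin{equation}\label{eq:tuning}
\delta\to0,\qquad Q\le\delta^5Q_n^*,\qquad r\to\infty,\qquad L:=rM_n(2r,2)=o\{\log(1/\delta)\}.
\end{equation}
By Assumption~\ref{a:weak}(ii), such choices exist for large $n$ whenever $Q=o(Q_n^*)$. If $Q=O(n^{2/3})$, Proposition~\ref{prop:23} shows that $\delta=1/\log n$ works whatever $\theta_{n,s}$ is. The buffer radius $b$ and the set of units used for adjustment are
\[
b=\max\{s\le n:Q\bar\nu_n(s)\le\delta^4n\},\qquad
\cI=\{i:|\cN(i,2r)|\le L,\ \nu_i(b)\le m\},
\]
where $m=\delta^2n/Q$. For large $n$ we have $b\ge r$; see \eqref{eq:b}.

\paragraph{Whitening and trimming.}
Let $\bs\Sigma=\Cov(\bs F)$ and $\bs Z=\bs\Sigma^{-1/2}(\bs F-\E\bs F)$, using the Moore--Penrose inverse. Then
\begin{equation}\label{eq:Z}
\E\bs Z=\bs 0,\qquad\E\bs Z\bs Z^\top\preceq\bs I,\qquad\E\|\bs Z\|^2\le Q,\qquad\sigma_\opt^2=\sigma_\HT^2-\|\E W\bs Z\|^2 .
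\end{equation}
The products $\chi_S=\prod_{j\in S}(D_j-p_j)/\{p_j(1-p_j)\}^{1/2}$, $S\subseteq\cN_n$, form an orthonormal basis of the functions of $\bs D$ \citep[Chapter~8]{OD14}. Put $\bs z_S=\E\chi_S\bs Z$ and
\[
\cS=\{S\ne\emptyset:\ S\subseteq\cN(i,r)\text{ for some }i\in\cI,\ \|\bs z_S\|\le\delta\},\qquad
\tZ=\sum_{S\in\cS}\bs z_S\chi_S .
\]
The number $\|\bs z_S\|^2$ plays the role of a leverage score, so $\tZ$ keeps the local, low-leverage part of $\bs Z$. The discarded part may be large, but $W$ is nearly orthogonal to it. This is why no condition on $\bs F$ is needed. Let
\[
\tilde{\bs\Sigma}=\Cov(\tZ),\qquad\tb=\E W\tZ,\qquad\sigma_\BR^2=\Var(W-\tb^\top\tZ).
\]

\paragraph{Buffering.}
For $i\in\cI$, define
\[
\Zin=\E(\tZ\mid\bs D_{\cN(i,r)}),\qquad\Zout=\E(\tZ\mid\bs D_{\cN_n\setminus\cN(i,b)}),
\]
and estimate $\tb$ by $\hb=n^{-1/2}\sum_{i\in\cI}U_i\Zin$. Combining the known design covariance with an estimate that is linear in the outcomes follows \citet{Mid18}. The plug-in adjustment $\hb^\top\tZ$ has an overfitting bias, which we reduce by replacing $\tZ$ with $\Zout$ in its $i$th term. This is a network form of leave-one-out adjustment and of deleting the diagonal of the hat matrix \citep{WG18,LYW25,ZWLZ24}. It is close in spirit to the neighborhood exclusion of \citet{Emm25} and \citet{YZL26}.

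\paragraph{Bounding the weights.}
Condition \eqref{eq:ANI} controls only a first moment, so the multiplier of $U_i$ must be controlled in the supremum norm. With $\lambda_i=\|\Zin\|/\delta$, let
\[
\psi_i=\lambda_i\sin\{(\Zin)^\top\Zout/\lambda_i\},\qquad\kappa_i=\psi_i-\E(\psi_i\mid\bs D_{\cN(i,r)}),
\]
where $\psi_i=0$ if $\lambda_i=0$. Given any estimator $\hat\sigma_\HT^2$ of $\sigma_\HT^2$, the \emph{buffered regression} estimator and its variance estimator are
\[
\hat\tau_\BR=\hat\tau_\HT-\frac1n\sum_{i\in\cI}\kappa_iw_iY_i,\qquad
\hat\sigma_\BR^2=\hat\sigma_\HT^2-\hb^\top(2\bs I-\tilde{\bs\Sigma})\hb .
\]
The expectations needed to compute them involve only the design, and we treat them as known exactly.

\subsection{Asymptotic properties}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{a:basic}--\ref{a:weak} hold, that $Q=o(Q_n^*)$, and that $(\delta,r)$ satisfies \eqref{eq:tuning}. For every sequence of control vectors $\bs F\in\mathbb R^Q$:
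\begin{itemize}
\item[(i)] $d_W\{n^{1/2}(\hat\tau_\BR-\tau),\,N(0,\sigma_\BR^2)\}\to0$. In particular, if $\liminf\sigma_\BR>0$, then $n^{1/2}(\hat\tau_\BR-\tau)/\sigma_\BR\xrightarrow{\mathrm d}N(0,1)$.
\item[(ii)] $\sigma_\BR^2\le\sigma_\HT^2$ and $\sigma_\BR^2\le\sigma_\opt^2+o(1)$.
\item[(iii)] $\hat\sigma_\BR^2\le\hat\sigma_\HT^2$ and $\hat\sigma_\BR^2-\sigma_\BR^2=\hat\sigma_\HT^2-\sigma_\HT^2+\op(1)$.
\end{itemize}
The condition $Q=o(Q_n^*)$ holds whenever $Q=O(n^{2/3})$.
\end{theorem}

Take $\bs F$ from \eqref{eq:F} with $\phi=\phi_0$, and $\hat\sigma_\HT^2$ from \eqref{eq:HAC}. Then $\sigma_\BR^2\le\min_{\bs\beta}\sigma_\star^2(\bs\beta)+o(1)$ for both values of $\star$, and $\hat\sigma_\BR^2=\sigma_\BR^2+R+\op(1)$ whenever \eqref{eq:HAC} holds. Both conclusions of Theorem~2 of \citet{LWZ24} thus extend from a fixed number of regular auxiliary variables to $o(Q_n^*)$ arbitrary ones. As there, $R$ may be negative. By part (iii), any asymptotically conservative $\hat\sigma_\HT^2$, such as that of \citet{GD25} under their conditions, gives an asymptotically conservative $\hat\sigma_\BR^2$. The Wald interval based on $\max(\hat\sigma_\BR^2,0)$ is never longer than the unadjusted one.

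The proof uses $\bs Z$ only through \eqref{eq:Z}, so it also covers ridge adjustment in any nominal dimension. For $\lambda>0$, take $\bs Z=(\bs\Sigma+\lambda\bs I)^{-1/2}(\bs F-\E\bs F)$. Then \eqref{eq:Z} and Theorem~\ref{thm:upper} hold with $Q$ and $\sigma_\opt^2$ replaced by
\[
\max[1,\operatorname{tr}\{\bs\Sigma(\bs\Sigma+\lambda\bs I)^{-1}\}]\qquad\text{and}\qquad\min_{\bs\gamma}\{\Var(W-\bs\gamma^\top\bs F)+\lambda\|\bs\gamma\|^2\}.
\]

\section{Regression adjustment beyond the critical dimension}\label{sec:limit}

\subsection{A lower bound for all estimators}

Call a sequence of networks \emph{doubling} if, for a constant $\Gamma$,
\[
\max_i|\cN(i,2s+1)|\le\Gamma\min_i|\cN(i,s)|\qquad\text{for all }n\text{ and }s\ge0.
\]
The obstruction already arises for the direct effect and pretreatment covariates. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:lower}
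Consider doubling networks, $p_i=1/2$, $T_i=D_i$ and $(t,t')=(1,0)$. Fix any array $\theta_{n,s}$ as in Assumption~\ref{a:ANI}, and let $Q\le n$ satisfy $\liminf Q/Q_n^*>0$. For every $\eta>0$ there are covariates $\bs X_i\in\{0,1\}^Q$ and families $\cP_n$ of potential outcomes, bounded by one and satisfying \eqref{eq:ANI}, such that, with $\bs F=n^{-1/2}\sum_iw_i\bs X_i$:
\begin{itemize}
\item[(i)] $\sup_{\cP_n}\sigma_\opt^2\to0$ and $\liminf_n\inf_{\cP_n}\sigma_\HT^2>0$.
\item[(ii)] For every sequence of estimators $\check\tau$ and every $x>0$,
\[
\limsup_{n\to\infty}\ \inf_{\cP_n}\ \prob\big(n^{1/2}|\check\tau-\tau|\le x\sigma_\HT\big)\le2\Phi(x)-1+\eta .
\]
\end{itemize}
\end{theorem}

By (i), the ideal adjustment removes all of the asymptotic variance. By (ii), no estimator is appreciably more concentrated in the worst case than $N(0,\sigma_\HT^2)$, even if it knows $\cP_n$. Essentially the whole gain from adjustment is lost.

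The covariates in the proof are group indicators. Weak spillovers within a group cannot be separated from the group intercepts, which recalls the identification problem of \citet{Manski93}, but they move $\tau$ by order $n^{-1/2}$.

\subsection{The sharp threshold and examples}

\begin{corollary}\label{cor:iff}
Take the networks, design and exposure of Theorem~\ref{thm:lower}. Let $Q\le n$, and let $\theta_{n,s}$ be as in Assumptions~\ref{a:ANI} and \ref{a:weak}(i). The following are equivalent.
\begin{itemize}
\item[(a)] $Q=o(Q_n^*)$.
\item[(b)] For every sequence of control vectors in $\mathbb R^Q$ there are estimators $\check\tau$ with the following property. Along every sequence of potential outcomes bounded by one and satisfying \eqref{eq:ANI}, $d_W\{n^{1/2}(\check\tau-\tau),N(0,s_n^2)\}\to0$ for some $s_n^2\le\sigma_\opt^2+o(1)$.
\end{itemize}
\end{corollary}

\begin{example}[Lattices]
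On the $d$-dimensional discrete torus with equal sides, $|\cN(i,s)|\asymp\min\{(1+s)^d,n\}$ and $M_n^\partial(s)=O\{(1+s)^{d-1}\}$. The networks are doubling, and each array below satisfies Assumption~\ref{a:weak}(i). Balancing the two terms of \eqref{eq:Qstar} gives:
\begin{center}\upshape
\begin{tabular}{lll}
\hline
Interference & $\theta_{n,s}$ for $s<n$ & Order of $Q_n^*$\\ \hline
Finite range & $\bs 1(s<s_0)$, $s_0$ fixed & $n$\\
Exponential decay & $e^{-as}$, $a>0$ & $n/(\log n)^d$\\
Polynomial decay & $(1+s)^{-ad}$, $a>1$ & $n^{2a/(2a+1)}$\\ \hline
\end{tabular}
\end{center}
Letting $a\downarrow1$ shows that the exponent $2/3$ in Theorem~\ref{thm:upper} cannot be increased.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have shown that under ANI the ideal linear adjustment can be matched with $o(Q_n^*)$ arbitrary auxiliary variables, and that on doubling networks no larger order is possible.

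Several questions remain. On networks of exponential growth Theorem~\ref{thm:upper} applies, but we do not know whether its threshold is exact. Our error bounds grow exponentially in $L$, so \eqref{eq:tuning} is an asymptotic rule; finite-sample tuning and Monte Carlo evaluation of the design expectations need separate study. Our results also do not subsume the sparse theory of \citet{ZWL26}, and it would be interesting to find the sharp sparsity threshold under ANI.

\begin{thebibliography}{99}
\bibitem[Aronow and Samii(2017)]{AS17} Aronow, P. M. and C. Samii (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics} 11, 1912--1947.
\bibitem[Emmenegger et~al.(2025)]{Emm25} Emmenegger, C., M.-L. Spohn, T. Elmer, and P. B\"uhlmann (2025). Treatment effect estimation with observational network data using machine learning. \emph{Journal of Causal Inference} 13.
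\bibitem[Gao and Ding(2025)]{GD25} Gao, M. and P. Ding (2025). Causal inference in network experiments: regression-based analysis and design-based properties. arXiv:2309.07476.
\bibitem[Leung(2022)]{Leung22} Leung, M. P. (2022). Causal inference under approximate neighborhood interference. \emph{Econometrica} 90, 267--293.
\bibitem[Lin(2013)]{Lin13} Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Annals of Applied Statistics} 7, 295--318.
\bibitem[Lu et~al.(2024)]{LWZ24} Lu, X., Y. Wang, and Z. Zhang (2024). Adjusting auxiliary variables under approximate neighborhood interference. arXiv:2411.19789.
\bibitem[Lu et~al.(2025)]{LYW25} Lu, X., F. Yang, and Y. Wang (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. \emph{Annals of Statistics} 53.
\bibitem[Manski(1993)]{Manski93} Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. \emph{Review of Economic Studies} 60, 531--542.
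\bibitem[Middleton(2018)]{Mid18} Middleton, J. A. (2018). A unified theory of regression adjustment for design-based inference. arXiv:1803.06011.
\bibitem[O'Donnell(2014)]{OD14} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Ross(2011)]{Ross11} Ross, N. (2011). Fundamentals of Stein's method. \emph{Probability Surveys} 8, 210--293.
\bibitem[Wu and Gagnon-Bartsch(2018)]{WG18} Wu, E. and J. A. Gagnon-Bartsch (2018). The LOOP estimator: adjusting for covariates in randomized experiments. \emph{Evaluation Review} 42, 458--488.
\bibitem[Yu et~al.(2026)]{YZL26} Yu, H., A. Zhao, and H. Liu (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.
\bibitem[Zhang et~al.(2026)]{ZWL26} Zhang, H., Y. Wei, and H. Liu (2026). Rerandomization and high-dimensional adjustment with assignment-dependent auxiliary variables under network interference. arXiv:2610.27741.
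\bibitem[Zhao et~al.(2024)]{ZWLZ24} Zhao, S., X. Wang, L. Liu, and X. Zhang (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.
\end{thebibliography}

\newpage
\appendix
\centerline{\Large\bf SUPPLEMENTARY MATERIAL}
\bigskip

\noindent Section~\ref{sec:A} proves Proposition~\ref{prop:23} and three preliminary lemmas.

\noindent Section~\ref{sec:B} proves Theorem~\ref{thm:upper}.

\noindent Section~\ref{sec:C} constructs the families $\cP_n$ and proves Theorem~\ref{thm:lower} and Corollary~\ref{cor:iff}.

\section{Proof of Proposition~\ref{prop:23} and preliminary lemmas}\label{sec:A}

Throughout, $c$ denotes a positive constant that depends only on the constants in the assumptions and may change from line to line.

\begin{proof}[Proof of Proposition~\ref{prop:23}]
Let $x=n^{-1/(3-\epsilon)}\le1$, and let $s_0\le n$ be the smallest $s$ with $\theta_{n,s}\le x$. For $s\le2s_0$ we have $\lfloor(s-1)/2\rfloor<s_0$, so $\tilde\theta_{n,s}\ge x$. Assumption~\ref{a:weak}(i) gives $\bar\nu_n(s_0)\le M_n(2s_0,1)\le cx^{-(1-\epsilon)}=cnx^2$. Hence $1/Q_n^*\le(c+1)x^2$.
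\end{proof}

For a function $f$ of $\bs D$, write $\hat f(S)=\E f\chi_S$ and
\[
\partial_jf=\{p_j(1-p_j)\}^{1/2}\big(f|_{D_j=1}-f|_{D_j=0}\big)=\sum_{S\ni j}\hat f(S)\chi_{S\setminus\{j\}} .
\]
Parseval's identity gives the Efron--Stein inequality
\begin{equation}\label{eq:ES}
\Var(f)\le\sum_S|S|\hat f(S)^2=\sum_j\|\partial_jf\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:overlap}
Let $(\cB_a)$ be a finite family of subsets of $\cN_n$ such that each unit lies in at most $M$ of them. Let $f_a$ be a mean-zero function of $\bs D_{\cB_a}$, and let $g_a$ be a function of $\bs D_{\cN_n\setminus\cB_a}$. Then
\[
\Big\|\sum_af_ag_a\Big\|_2^2\le M\sum_a\|f_a\|_2^2\Big(\|g_a\|_2^2+\sum_j\|\partial_jg_a\|_2^2\Big).
\]
\end{lemma}

\begin{proof}
The coefficient of $\chi_V$ in $f_ag_a$ is $c_a(V)=\hat f_a(V\cap\cB_a)\hat g_a(V\setminus\cB_a)$. It vanishes unless $k_a:=|V\cap\cB_a|\ge1$, and in that case $|V|/k_a\le1+|V\setminus\cB_a|$. Also $\sum_ak_a\le M|V|$. For $V\ne\emptyset$, the Cauchy--Schwarz inequality gives
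\[
\Big\{\sum_ac_a(V)\Big\}^2\le\Big(\sum_a\frac{k_a}{|V|}\Big)\sum_{a:k_a\ge1}\frac{|V|}{k_a}c_a(V)^2\le M\sum_a(1+|V\setminus\cB_a|)c_a(V)^2 .
\]
Sum over $V$ and use the identity in \eqref{eq:ES}.
\end{proof}

In the rest of this section and in Section~\ref{sec:B}, the conditions of Theorem~\ref{thm:upper} hold and $n$ is large. Let $U_i^{(s)}=\E(U_i\mid\bs D_{\cN(i,s)})$, and note that $|U_i|\le c$.

\begin{lemma}\label{lem:ANI}
For $s\ge K$,
\[
\E|U_i-U_i^{(s)}|\le c\theta_{n,s},\qquad\Big\|n^{-1/2}\sum_i(U_i-U_i^{(s)})\Big\|_2^2\le c\min(1,\theta_{n,s})^\epsilon .
\]
Moreover, $\sigma_\HT\le c$.
\end{lemma}

\begin{proof}
The weight $w_i$ is a function of $\bs D_{\cN(i,s)}$. Hence $R_i:=U_i-U_i^{(s)}=w_i\E\{Y_i(\bs D)-Y_i(\bs D^{(i,s)})\mid\bs D\}$. This gives the first claim, and so $|\E R_iR_j|\le c\min(1,\theta_{n,s})$.

We next show that $|\E R_iR_j|\le c\tilde\theta_{n,\ell(i,j)}$ when $\ell(i,j)<\infty$. This is clear if $\ell(i,j)\le2K$. Otherwise let $u=\lfloor(\ell(i,j)-1)/2\rfloor\ge K$. If $u<s$, use $\theta_{n,s}\le\theta_{n,u}$. If $u\ge s$, then $R_i'=U_i^{(u)}-U_i^{(s)}$ and $R_j'=U_j^{(u)}-U_j^{(s)}$ are independent with mean zero, so
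\[
|\E R_iR_j|=|\E(R_i-R_i')R_j+\E R_i'(R_j-R_j')|\le c\theta_{n,u}.
\]
If $\ell(i,j)=\infty$, then $R_i$ and $R_j$ are independent because $\theta_{n,n}=0$. Taking a weighted geometric mean of the two bounds,
\[
\frac1n\sum_{i,j}|\E R_iR_j|\le c\min(1,\theta_{n,s})^\epsilon\sum_{k=0}^nM_n^\partial(k)\tilde\theta_{n,k}^{1-\epsilon},
\]
which proves the second claim. The last claim follows from the second at $s=K$ and from $\Var(n^{-1/2}\sum_iU_i^{(K)})\le cM_n(2K,1)\le c$.
\end{proof}

We write $C_L$ for any quantity bounded by $e^{cL}$. By \eqref{eq:tuning}, $C_L\delta^{1/3}\to0$. We also have
\begin{equation}\label{eq:b}
1\le Q\le\delta^5n,\qquad b\ge r,\qquad Q\theta_{n,b}^2\le\delta^4 .
\end{equation}
The first bound follows from $Q_n^*\le n$. It implies $r\le L=o(\log n)$ and $Q\bar\nu_n(r)\le\delta^5nL\le\delta^4n$, which gives the second. For the third, a maximizer $s^*$ in \eqref{eq:Qstar} satisfies $Q\bar\nu_n(s^*)/n+Q\theta_{n,s^*}^2\le\delta^5$, so $b\ge s^*$.

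We shall use the following counting facts.
\begin{itemize}
\item[(C1)] For $i\in\cI$, the set $\cN(i,r)$ has at most $L$ elements and meets at most $L$ of the sets $\cN(i',r)$, since every such $i'$ lies in $\cN(i,2r)$. Thus each unit lies in at most $L$ of the sets $\cN(i,r)$, $i\in\cI$, and in at most $L2^L$ members of $\cS$. Every $S\in\cS$ has $|S|\le L$, and $|\chi_{S'}|\le C_L$ for $S'\subseteq S$.
\item[(C2)] Each unit $j$ lies in at most $m$ of the sets $\cN(i,b)$, $i\in\cI$. Indeed, if it lies in one of them, then $|\cN(j,b)|\le\nu_i(b)\le m$.
\end{itemize}
By \eqref{eq:Z}, $\tilde{\bs\Sigma}\preceq\sum_S\bs z_S\bs z_S^\top\preceq\bs I$ and $\sum_S\|\bs z_S\|^2\le Q$. In particular,
\begin{equation}\label{eq:bessel}
\|\E f\bs Z\|\le\|f\|_2\quad\text{and}\quad\|\E f\tZ\|\le\|f\|_2\qquad\text{for every }f .
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of $\{\chi_S:S\in\cS\}$, and let $W_r=n^{-1/2}\sum_{i\in\cI}(U_i^{(r)}-\E U_i)$.

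\begin{lemma}\label{lem:local}
$\|W-W_r\|_2\to0$ and $\|W-\Pi W\|_2\to0$.
\end{lemma}

\begin{proof}
By Markov's inequality, at most $n\bar\nu_n(b)/m\le\delta^2n$ units have $\nu_i(b)>m$. Separating the units with $|\cN(i,2r)|>L$ from the other units outside $\cI$, we get
\[
\Var\Big(n^{-1/2}\sum_{i\notin\cI}U_i^{(r)}\Big)\le\frac cn\sum_{i\notin\cI}|\cN(i,2r)|\le c\Big\{\frac{M_n(2r,2)}L+L\delta^2\Big\}=c\Big(\frac1r+L\delta^2\Big)\to0 .
\]
With Lemma~\ref{lem:ANI} at $s=r$, this proves the first claim.

If $\hat W_r(S)\ne0$ and $S\notin\cS$, then $\|\bs z_S\|>\delta$. There are at most $Q/\delta^2\le\delta^3n$ such sets, and $|\hat W_r(S)|\le cLn^{-1/2}$ by (C1). Hence $\|W_r-\Pi W_r\|_2^2\le cL^2\delta^3\to0$. The second claim follows from $\|W-\Pi W\|_2\le\|W-\Pi W_r\|_2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:B}

Let $\bs\beta_r=\E W_r\tZ$. Conditioning on $\bs D_{\cN(i,r)}$ shows that $\E U_i^{(r)}\tZ=\E U_i\Zin$, so $\bs\beta_r=\E\hb$. The following lemma is the main step.

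\begin{lemma}\label{lem:main}
We have
\[
\E\Big|n^{-1/2}\sum_{i\in\cI}\kappa_iU_i-\bs\beta_r^\top\tZ\Big|\le C_L\delta,\qquad\E\|\hb-\bs\beta_r\|\le C_L\delta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: notation.} Consider pairs $a=(i,\bs d)$ with $i\in\cI$ and $\bs d\in\{0,1\}^{\cN(i,r)}$. Let $\bs x_a$ be the nonrandom value of $\Zin$ on the event $E_a=\{\bs D_{\cN(i,r)}=\bs d\}$. Discard the pairs with $\bs x_a=\bs 0$. At most $2^Ln$ pairs remain. Put $\cB_a=\cN(i,b)$, $\lambda_a=\|\bs x_a\|/\delta$ and
\begin{gather*}
y_a=U_i\bs 1(E_a),\qquad\bar y_a=U_i^{(b)}\bs 1(E_a),\qquad\mu_a=\E y_a=\E\bar y_a,\\
u_a=\bs x_a^\top\Zout,\qquad\kappa_a=\lambda_a\sin(u_a/\lambda_a)-\E\{\lambda_a\sin(u_a/\lambda_a)\}.
\end{gather*}
Since $b\ge r$, $\bar y_a$ is a function of $\bs D_{\cB_a}$, whereas $u_a$ and $\kappa_a$ are functions of the remaining treatments. In particular $\kappa_i=\kappa_a$ on $E_a$, and
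\[
\sum_{i\in\cI}\kappa_iU_i=\sum_ay_a\kappa_a,\qquad\hb=n^{-1/2}\sum_ay_a\bs x_a,\qquad\bs\beta_r=n^{-1/2}\sum_a\mu_a\bs x_a .
\]
By (C2), each unit lies in at most $2^Lm$ of the sets $\cB_a$. Since $\prob(E_a)\ge\underline\pi^L$, (C1) gives
\[
\sum_a\bs x_a\bs x_a^\top\preceq\underline\pi^{-L}\sum_{i\in\cI}\E\{\Zin(\Zin)^\top\}\preceq\underline\pi^{-L}L\sum_{S\in\cS}\bs z_S\bs z_S^\top .
\]
Consequently,
\begin{equation}\label{eq:x}
\sum_a\bs x_a\bs x_a^\top\preceq C_L\bs I,\qquad\sum_a\|\bs x_a\|^2\le C_LQ,\qquad\sum_a\|\bs x_a\|\le C_L(nQ)^{1/2}.
\end{equation}
The matrix $\bs H$ with entries $H_{aS}=\bs x_a^\top\bs z_S$, $S\in\cS$, therefore satisfies
\begin{equation}\label{eq:H}
\|\bs H\|_{\mathrm{op}}\le C_L,\qquad\sum_SH_{aS}^2\le\|\bs x_a\|^2 .
\end{equation}
Write $\bs H=\bs H^{\mathrm{near}}+\bs H^{\mathrm{far}}$, where $H^{\mathrm{near}}_{aS}=H_{aS}\bs 1(S\cap\cB_a\ne\emptyset)$. Then $u_a=\sum_SH^{\mathrm{far}}_{aS}\chi_S$. Each column of $\bs H^{\mathrm{near}}$ has at most $L2^Lm$ nonzero entries. By the Cauchy--Schwarz inequality, every vector $\bs v$ with $\max_a|v_a|\le c$ satisfies
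\begin{equation}\label{eq:near}
\|\bs v^\top\bs H^{\mathrm{near}}\|^2\le C_Lm\sum_{a,S}H_{aS}^2\le C_LmQ=C_L\delta^2n .
\end{equation}
Now decompose $\sum_ay_a\kappa_a-n^{1/2}\bs\beta_r^\top\tZ=\Delta_1+\Delta_2+\Delta_3+\Delta_4$, where
\begin{align*}
\Delta_1&=\sum_a(y_a-\bar y_a)\kappa_a,&\Delta_2&=\sum_a(\bar y_a-\mu_a)\kappa_a,\\
\Delta_3&=\sum_a\mu_a(\kappa_a-u_a),&\Delta_4&=\sum_a\mu_a(u_a-\bs x_a^\top\tZ).
\end{align*}
We show that $\E|\Delta_k|\le C_L\delta n^{1/2}$ for each $k$.

\emph{Step 2: interference from beyond the buffer.} Since $|\kappa_a|\le2\|\bs x_a\|/\delta$, Lemma~\ref{lem:ANI}, \eqref{eq:x} and \eqref{eq:b} give
\[
\E|\Delta_1|\le c\theta_{n,b}\delta^{-1}\sum_a\|\bs x_a\|\le C_L\theta_{n,b}\delta^{-1}(nQ)^{1/2}\le C_L\delta n^{1/2}.
\]

\emph{Step 3: the cost of the buffer.} The map $u\mapsto\lambda_a\sin(u/\lambda_a)$ is 1-Lipschitz, so $|\partial_j\kappa_a|\le|\partial_ju_a|$. By \eqref{eq:ES} and \eqref{eq:H},
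\[
\|\kappa_a\|_2^2\le\sum_j\|\partial_j\kappa_a\|_2^2\le\sum_S|S|H_{aS}^2\le L\|\bs x_a\|^2 .
\]
Lemma~\ref{lem:overlap} with $f_a=\bar y_a-\mu_a$ and $g_a=\kappa_a$ yields $\|\Delta_2\|_2^2\le C_LmQ=C_L\delta^2n$. By \eqref{eq:near}, $\|\Delta_4\|_2^2=\|\bs\mu^\top\bs H^{\mathrm{near}}\|^2\le C_L\delta^2n$.

\emph{Step 4: the cost of bounding the weights.} Let $h_a(u)=\lambda_a\sin(u/\lambda_a)-u$. Then $|h_a'(u)|\le\min(2,|u|/\lambda_a)$ and $|h_a''|\le1/\lambda_a$. Since $\E u_a=0$, we have $\Delta_3=\sum_a\mu_a\{h_a(u_a)-\E h_a(u_a)\}$. Taylor's formula at the realized value of $u_a$ gives
\[
\partial_j\{h_a(u_a)\}=h_a'(u_a)\partial_ju_a+e_{aj},\qquad|e_{aj}|\le\frac{c(\partial_ju_a)^2}{\lambda_a}\le C_L\delta\sum_{S\ni j}\frac{H_{aS}^2}{\|\bs x_a\|}.
\]
Here we used $p_j(1-p_j)\ge\underline\pi^2$, (C1) and $\partial_ju_a=\sum_{S\ni j}H^{\mathrm{far}}_{aS}\chi_{S\setminus\{j\}}$.

Let $v_a=\mu_ah_a'(u_a)$, which does not depend on the index $j$. We have $|v_a|\le c$ and $\E v_a^2\le c\,\E u_a^2/\lambda_a^2\le c\delta^2$, so $\E\|\bs v\|^2\le C_L\delta^2n$. For every realization of $\bs D$, (C1), \eqref{eq:H} and \eqref{eq:near} give
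\begin{align*}
\sum_j\Big(\sum_av_a\partial_ju_a\Big)^2&=\sum_j\Big\{\sum_{S\ni j}(\bs v^\top\bs H^{\mathrm{far}})_S\,\chi_{S\setminus\{j\}}\Big\}^2\\
&\le C_L\|\bs v^\top\bs H^{\mathrm{far}}\|^2\le C_L(\|\bs v\|^2+\delta^2n).
\end{align*}
For the remainders, (C1) and the Cauchy--Schwarz inequality give
\[
\sum_j\Big(\sum_a|\mu_ae_{aj}|\Big)^2\le C_L\delta^2\sum_S\Big(\sum_a\frac{H_{aS}^2}{\|\bs x_a\|}\Big)^2\le C_L\delta^2\sum_S\Big(\sum_aH_{aS}^2\Big)\Big(\sum_a\frac{H_{aS}^2}{\|\bs x_a\|^2}\Big).
\]
By \eqref{eq:H}, $\sum_aH_{aS}^2\le C_L$ and $\sum_{a,S}H_{aS}^2/\|\bs x_a\|^2\le2^Ln$, so the right side is at most $C_L\delta^2n$. Now \eqref{eq:ES} yields $\|\Delta_3\|_2^2\le C_L\delta^2n$. This proves the first claim.

\emph{Step 5: the coefficient.} As in Step 2, $\E\|\sum_a(y_a-\bar y_a)\bs x_a\|\le C_L\delta^2n^{1/2}$. Apply Lemma~\ref{lem:overlap} with $g_a$ equal to each coordinate of the constant vector $\bs x_a$, and sum over coordinates. This gives $\E\|\sum_a(\bar y_a-\mu_a)\bs x_a\|^2\le C_LmQ=C_L\delta^2n$. The second claim follows.
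\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:bessel} and Lemmas~\ref{lem:ANI} and \ref{lem:local}, $\|\tb\|\le\sigma_\HT\le c$ and $\|\bs\beta_r-\tb\|\le\|W-W_r\|_2\to0$. Since $n^{1/2}(\hat\tau_\BR-\tau)=W-n^{-1/2}\sum_{i\in\cI}\kappa_iU_i$ and $\tilde{\bs\Sigma}\preceq\bs I$, Lemma~\ref{lem:main} gives
\begin{equation}\label{eq:expansion}
\E\big|n^{1/2}(\hat\tau_\BR-\tau)-(W_r-\tb^\top\tZ)\big|\to0,\qquad\E\|\hb-\tb\|\to0 .
\end{equation}

(i) Partition $\cS$ into classes $\cS_i$, $i\in\cI$, such that $S\subseteq\cN(i,r)$ for $S\in\cS_i$. Then $W_r-\tb^\top\tZ=\sum_{i\in\cI}\xi_i$, where
\[
\xi_i=n^{-1/2}(U_i^{(r)}-\E U_i)-\sum_{S\in\cS_i}\tb^\top\bs z_S\chi_S .
\]
Each $\xi_i$ is a mean-zero function of $\bs D_{\cN(i,r)}$. By (C1), it is independent of the collection of $\xi_{i'}$ outside a set of at most $L$ indices. For such variables, with $s^2=\Var(\sum_i\xi_i)>0$, Theorem~3.6 of \citet{Ross11} states that
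\[
d_W\Big\{s^{-1}\sum_i\xi_i,\,N(0,1)\Big\}\le\frac{L^2}{s^3}\sum_i\E|\xi_i|^3+\frac{cL^{3/2}}{s^2}\Big(\sum_i\E\xi_i^4\Big)^{1/2}
\]
with a universal constant $c$. Since $\|\bs z_S\|\le\delta$ on $\cS$ and $n^{-1/2}\le\delta$, we have $|\xi_i|\le C_L\delta$. Also $\sum_i\E\xi_i^2\le c+2\tb^\top\tilde{\bs\Sigma}\tb\le c$. Hence
\[
d_W\Big\{\sum_i\xi_i,\,N(0,s^2)\Big\}\le C_L\delta(s^{-2}+s^{-1}).
\]
This is at most $C_L\delta^{1/3}$ if $s\ge\delta^{1/3}$. If $0\le s<\delta^{1/3}$, the distance is at most $2s\le2\delta^{1/3}$. In both cases it tends to zero. Finally, $|s-\sigma_\BR|\le\|W-W_r\|_2\to0$, and \eqref{eq:expansion} gives (i).

(ii) Since $\bs 0\preceq\tilde{\bs\Sigma}\preceq\bs I$,
\begin{equation}\label{eq:var}
\sigma_\BR^2=\sigma_\HT^2-\tb^\top(2\bs I-\tilde{\bs\Sigma})\tb\le\sigma_\HT^2-\|\tb\|^2 .
\end{equation}
Moreover $\tb=\E\{(\Pi W)\bs Z\}$, so \eqref{eq:bessel} gives $\|\tb-\E W\bs Z\|\le\|W-\Pi W\|_2$. Both vectors have norm at most $\sigma_\HT$. By \eqref{eq:Z} and Lemma~\ref{lem:local},
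\[
\sigma_\BR^2\le\sigma_\opt^2+2\sigma_\HT\|W-\Pi W\|_2=\sigma_\opt^2+o(1).
\]

(iii) The inequality holds because $2\bs I-\tilde{\bs\Sigma}\succeq\bs 0$. By \eqref{eq:var} and \eqref{eq:expansion},
\[
|(\hat\sigma_\BR^2-\sigma_\BR^2)-(\hat\sigma_\HT^2-\sigma_\HT^2)|\le2\|\hb-\tb\|(\|\hb\|+\|\tb\|)=\op(1).
\]
The last statement of the theorem follows from Proposition~\ref{prop:23}.
\end{proof}

\section{Constructive setting and proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:iff}}\label{sec:C}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the groups.} Doubling at $s=0$ gives $|\cN(i,1)|\le\Gamma$, and hence $|\cN(i,s)|\le\Gamma^s$. Thus $\limsup_n1/Q_n^*\le\sup_n\theta_{n,s}^2$ for every fixed $s$, so $Q_n^*\to\infty$. Choose $c_0\in(0,1]$ with $Q\ge c_0Q_n^*$ for large $n$. Then $Q\to\infty$.

Let $s_0\le n$ be the smallest $s$ with $Q\theta_{n,s}^2<c_0/2$. By \eqref{eq:Qstar}, $Q\bar\nu_n(s_0)/n+Q\theta_{n,s_0}^2\ge c_0$, so $\max_i|\cN(i,s_0)|\ge c_0n/(2Q)$. Let $u=\lfloor s_0/2\rfloor$. By doubling, every $u$-neighborhood has at least
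\[
k=\lceil c_0n/(2\Gamma Q)\rceil
\]
units, and $k\le2n/Q$ because $Q\le n$.

Take a maximal family of disjoint $u$-neighborhoods. The $2u$-neighborhoods with the same centers cover $\cN_n$, so by doubling the family covers at least $n/\Gamma$ units. Cut each member into groups of exactly $k$ units, using at least half of its units. This gives at least $n/(2\Gamma k)\ge Q/(4\Gamma)$ disjoint groups, each of diameter at most $s_0$. Keep $J=\lceil Q/(4\Gamma)\rceil\le Q$ of them, say $\mathcal G_1,\ldots,\mathcal G_J$. Then $J\to\infty$ and
\[
\rho:=Jk/n\in[c_0/(8\Gamma^2),1].
\]
Let $X_{iq}=\bs 1(i\in\mathcal G_q)$ for $q\le J$, and $X_{iq}=0$ for $q>J$.

\emph{Step 2: the outcomes.} Let $\zeta_q=k^{-1/2}\sum_{j\in\mathcal G_q}(2D_j-1)$. These variables are independent, identically distributed and symmetric, with $\E\zeta_q^2=1$ and $\E\zeta_q^4\le3$. For $\bs\alpha\in\mathbb R^J$ and $|h|\le h_0:=\{c_0/(16\Gamma)\}^{1/2}$, define
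\[
Y_i(\bs D)=\sin(\alpha_q+hJ^{-1/2}\zeta_q)\qquad(i\in\mathcal G_q),
\]
and $Y_i=0$ outside the groups. For $s\ge s_0$, the left side of \eqref{eq:ANI} is zero. For $s<s_0$, resampling changes $\zeta_q$ by a variable with second moment at most 2. The left side is then at most
\[
(2h_0^2/J)^{1/2}\le\{c_0/(2Q)\}^{1/2}\le\theta_{n,s}.
\]
So \eqref{eq:ANI} holds.

Since $w_i=2(2D_i-1)$, we have $F_q=2(\rho/J)^{1/2}\zeta_q$ for $q\le J$, and
\[
n^{1/2}\hat\tau_\HT=\sum_{q\le J}F_q\sin(\alpha_q+hJ^{-1/2}\zeta_q).
\]
By independence and the Lipschitz property of the sine,
\begin{equation}\label{eq:oracle}
\sigma_\opt^2\le\Var\Big(W-\sum_{q\le J}F_q\sin\alpha_q\Big)\le\frac{4\rho h^2\,\E\zeta_1^4}{J}\le\frac{12h_0^2}{J}.
\end{equation}
By symmetry, $\E\{\zeta_q\sin(\alpha_q+\omega\zeta_q)\}=\cos\alpha_q\,\E\{\zeta_q\sin(\omega\zeta_q)\}=\omega\cos\alpha_q+O(|\omega|^3)$. This and \eqref{eq:oracle} give, uniformly in $(\bs\alpha,h)$,
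\[
n^{1/2}\tau=2\rho^{1/2}h\,\frac1J\sum_q\cos\alpha_q+O(J^{-1}),\qquad\sigma_\HT=\Big(\frac{4\rho}J\sum_q\sin^2\alpha_q\Big)^{1/2}+O(J^{-1/2}).
\]

Fix $\varsigma>0$, to be chosen below. For $\alpha\sim N(0,\varsigma^2)$, we have $\E\cos\alpha=e^{-\varsigma^2/2}$ and $\E\sin^2\alpha=e^{-\varsigma^2}\sinh(\varsigma^2)$. Let $\cP_n$ consist of the outcomes above for which $J^{-1}\sum_q\cos\alpha_q$ and $J^{-1}\sum_q\sin^2\alpha_q$ are within $J^{-1/4}$ of these two values. Put $a_n=2\rho^{1/2}e^{-\varsigma^2/2}$, which is bounded away from zero. Uniformly over $\cP_n$,
\begin{equation}\label{eq:family}
n^{1/2}\tau=a_nh+o(1),\qquad\sigma_\HT=a_n\{\sinh(\varsigma^2)\}^{1/2}+o(1).
\end{equation}
Together with \eqref{eq:oracle}, this proves (i).

\emph{Step 3: reduction to a normal mean.} Draw $\alpha_q\sim N(0,\varsigma^2)$ and $h$ uniform on $[-h_0,h_0]$, independently of each other and of $\bs D$. Write $\bar\prob$ for the joint law. By Chebyshev's inequality, the resulting outcomes belong to $\cP_n$ with probability tending to one. Let $\check h=n^{1/2}\check\tau/a_n$. By \eqref{eq:family}, there is a nonrandom sequence $y_n\to x\{\sinh(\varsigma^2)\}^{1/2}$ such that
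\begin{equation}\label{eq:bayes}
\inf_{\cP_n}\prob(n^{1/2}|\check\tau-\tau|\le x\sigma_\HT)\le\bar\prob(|\check h-h|\le y_n)+o(1).
\end{equation}

The data are a function of $\bs D$ and $\bs V=\bs\alpha+hJ^{-1/2}\bs\zeta$. By Chebyshev's inequality, $\|\bs\zeta\|^2/J\to1$ in probability. Condition on a value of $\bs D$ with $\bs\zeta\ne\bs 0$. Given $h$,
\[
V_0:=J^{1/2}\bs\zeta^\top\bs V/\|\bs\zeta\|^2\sim N(h,s^2),\qquad s^2=\varsigma^2J/\|\bs\zeta\|^2 .
\]
The component of $\bs V$ orthogonal to $\bs\zeta$ is independent of $(h,V_0)$. Condition also on this component and on any external randomization used by the estimator. Then $\check h$ is a function of $V_0$. With $\varphi_s$ the $N(0,s^2)$ density, the conditional probability that $|\check h-h|\le y_n$ is
\[
\frac1{2h_0}\int_{\mathbb R}\int_{-h_0}^{h_0}\bs 1\{|\check h(v)-h|\le y_n\}\,\varphi_s(v-h)\,dh\,dv .
\]
For $|v|\le h_0$, the inner integral is at most $2\Phi(y_n/s)-1$. For $|v|>h_0$, it is at most $\Phi\{-(|v|-h_0)/s\}$, whose integral over $|v|>h_0$ is $2s/(2\pi)^{1/2}$. The conditional probability is therefore at most $\min\{1,\,2\Phi(y_n/s)-1+s/h_0\}$.

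Since $s\to\varsigma$ in probability, bounded convergence shows that the limit superior of \eqref{eq:bayes} is at most
\[
2\Phi\big[x\{\sinh(\varsigma^2)\}^{1/2}/\varsigma\big]-1+\varsigma/h_0 .
\]
As $\varsigma\to0$, this converges to $2\Phi(x)-1$ uniformly in $x>0$. Choosing $\varsigma$ small enough in terms of $\eta$ and $h_0$ proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Doubling networks satisfy $|\cN(i,s)|\le\Gamma^s$, and hence Assumption~\ref{a:weak}(ii). So (a) implies (b) by Theorem~\ref{thm:upper}.

If (a) fails, then $Q/Q_n^*$ is bounded away from zero along a subsequence. The proof of Theorem~\ref{thm:lower} applies along this subsequence; take $\eta=0.1$. By Theorem~\ref{thm:lower}(i), estimators as in (b) would satisfy $n^{1/2}(\check\tau-\tau)/\sigma_\HT\to0$ in probability along every sequence of outcomes chosen from $\cP_n$. Hence $\inf_{\cP_n}\prob(n^{1/2}|\check\tau-\tau|\le\sigma_\HT)\to1$. This contradicts Theorem~\ref{thm:lower}(ii), because $2\Phi(1)-1+0.1<1$.
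\end{proof}

\end{document}
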